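# The Width of Phase Transitions with Structured Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery by $\ell_1$ minimization from Gaussian measurements has two phase transitions. The weak one concerns a single signal in $\mathbb R^N$, and its width is known to be of order $\sqrt N$ when the sparsity is proportional to $N$. The strong one concerns all signals, of all signs, whose supports belong to a given model. This article proves that the strong transition has width $O(\sqrt{N/\log N})$ for every model, including block, tree and simple sparsity. We first prove an inequality of Kahn–Kalai–Linial type for monotone properties of a random subspace that are invariant under coordinate sign changes. We then verify its small-influence hypothesis for $\ell_1$ recovery, with no assumption on the model. The rate is optimal for general symmetric properties of subspaces. For $\ell_1$ recovery we prove only the upper bound.

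## 1 Introduction

In compressed sensing, the probability of recovery rises from almost zero to almost one over a short range in the number $n$ of measurements. Donoho and Tanner explained this by counting the faces of a randomly projected cross-polytope [2]. They distinguished a weak threshold, at which a given face survives, from a strong threshold, at which all faces of a given dimension survive. Stojnic obtained further bounds on the location of the strong threshold [3]. Zhang and Liu [1] applied face counting to tree and block models [7, 8]. They observed that structure leaves the weak threshold unchanged, and they left the width of the transition open.

The width is well understood when failure means that a random subspace meets one convex cone. Amelunxen, Lotz, McCoy and Tropp proved an $O(\sqrt N)$ bound [4]. For a fixed signal with $\lfloor\varepsilon N\rfloor$ nonzero entries, $0<\varepsilon<1$, Goldstein, Nourdin and Peccati showed that the transition has a Gaussian profile on a scale of exact order $\sqrt N$ [5, Theorem 1.3]. Oymak and Tropp extended the location of the convex transition to other matrices [6]. Strong recovery involves a union of exponentially many cones, so these results do not give its width. We therefore ask:

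**How wide is the strong phase transition of a structured sparsity model? Can any structure make it as wide as the weak transition?**

We show that no structure can do so in the proportional regime. For every model the width is $O(\sqrt{N/\log N})$, with an absolute constant. To our knowledge, no bound of order $o(\sqrt N)$ was known in this regime, even for simple sparsity.

The result is modelled on the sharp threshold theorems for the discrete cube [9, 10, 11]. Rossman studied thresholds for subspaces over finite fields [12]. Several ideas in the proof have earlier sources:

- The passage from small influences to noise sensitivity follows the plan of Benjamini, Kalai and Schramm [13].
- Sign symmetry has been used to restrict Hermite expansions in spin glasses [14].
- Bounding fourth moments by contractions is standard for Wiener chaos [15].
- We use the subadditivity of rotation sensitivity [16] and Nazarov's normal rays from a convex set [17].

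Section 2 sets up the problem and Section 3 contains the theorems and proofs. Section 4 discusses their scope.

## 2 Theoretical Framework

### 2.1 Random Projection and Structured Sparsity

Let $N\ge2$, and let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^N$. Let $A_n=(g_{mj})$ have rows $g_1,\dots,g_n$ and columns $a_1,\dots,a_N$.

A *model* is any family $\mathcal M$ of subsets of $\{1,\dots,N\}$. Every vector supported in a member of $\mathcal M$ is the unique $\ell_1$ minimizer consistent with its measurements if and only if
$$\|x_S\|_1<\|x_{S^c}\|_1\qquad\text{for all }S\in\mathcal M,\ x\in\ker A_n\setminus\{0\};\tag{1}$$
see [22, Chapter 4]. Geometrically, all faces of the cross-polytope supported in members of $\mathcal M$ survive the projection [2].

A *monotone property* is a Borel family $\mathcal P$ of subspaces of $\mathbb R^N$ that contains $\{0\}$ and is closed under taking subspaces. It is *sign-invariant* if it is preserved by changing the sign of any coordinate. Condition (1) defines such a property. Put
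$$\nu=\min\{n:\ker A_n\in\mathcal P\},\qquad p_n=\mathbb P(\nu\le n),\qquad n_*=\min\{n:p_n\ge\tfrac12\}.$$
The width of the transition is the scale on which $\nu$ fluctuates about $n_*$.

For fixed $1\le n\le N$ we write $A=A_n$ and
$$f=\mathbf 1\{\ker A\in\mathcal P\},\qquad v=p_n(1-p_n),\qquad \Delta=p_n-p_{n-1},\qquad K=\sqrt n\,\Delta .$$
The function $f$ is invariant under left multiplication of $A$ by $O(n)$. Let $f^-$ be the same indicator computed without the first row. Then
$$f^-\le f,\qquad \mathbb E(f-f^-)=\Delta.\tag{2}$$

### 2.2 Hermite Expansions and Gaussian Inequalities

The letters $c,C$ denote positive absolute constants, and $X\lesssim Y$ means $X\le CY$.

Let $\hat F(\alpha)$, $\alpha\in\mathbb N^{n\times N}$, be the coefficients of $F(A)$ in the orthonormal Hermite basis. Write $d_m=\sum_j\alpha_{mj}$ and $|\alpha|=\sum_md_m$. For a function or condition $\varphi$ of $\alpha$, put
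$$\mathbf w_F[\varphi]=\sum_\alpha\hat F(\alpha)^2\varphi(\alpha).$$
The Ornstein–Uhlenbeck operator $T_\rho$ multiplies $\hat F(\alpha)$ by $\rho^{|\alpha|}$ and preserves order. We use four known results.

**(G1)** Let $Z,Z'$ be independent standard Gaussian vectors and $0\le\theta\le\pi/2$. Among sets $E$ of given measure, half-spaces minimize $\mathbb P(Z\in E,\ Z\cos\theta+Z'\sin\theta\notin E)$ [18].

**(G2)** An element $P$ of the $\ell$-th Wiener chaos, with values in a Euclidean space, satisfies $\|P\|_4\le3^{\ell/2}\|P\|_2$ [19].

**(G3)** Let $r,r'$ be independent vectors with independent $\chi_n$ entries, and let $G$ be smooth and Lipschitz. Then $\mathbb E|G(r)-G(r')|\lesssim\mathbb E\|\nabla G(r)\|_2$. This follows from the Maurey–Pisier inequality [20], since $\chi_n$ is a 1-Lipschitz image of a standard normal variable [21].

**(G4)** With probability at least $1-2e^{-cn}$, every $x\in\ker A$ satisfies $\|x\|_2\lesssim\sqrt{\log(eN/n)/n}\,\|x\|_1$. This is the Kashin–Garnaev–Gluskin bound [22, Chapters 9–10].

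## 3 Transition Width for Model-based Sparse Signals

**Theorem 1.** *For every model $\mathcal M$ and every $1\le n\le N$, property (1) satisfies*
$$p_n-p_{n-1}\ \ge\ c\,p_n(1-p_n)\sqrt{\frac{\log N}{N}}.$$
*Consequently $\mathbb P(|\nu-n_*|>t)\le\exp(-ct\sqrt{\log N/N})$ for all integers $t\ge0$, and $\operatorname{Var}\nu\le CN/\log N$.*

The proof rests on a general inequality. Define
$$y_j=\frac{\|a_j\|_2^2-n}{\sqrt{2n}},\qquad \iota=\max\Big\{n^{-1/4},\ \max_j\mathbb E[fy_j]\Big\}\le1 .$$
Thus $\iota$ bounds the correlation between success and the length of any one column.

**Theorem 2.** *Every sign-invariant monotone property satisfies, for $1\le n\le N$,*
$$p_n-p_{n-1}\ \ge\ c\,p_n(1-p_n)\sqrt{\frac{\log(1/\iota)}{n}}.$$

### 3.1 Transition width for sign-invariant properties

We first determine how the Hermite degree of an invariant function is shared among the rows.

**Lemma 1.** *Let $n\ge2$, and let $F$ be an $O(n)$-invariant element of the $d$-th chaos with $\|F\|_2=1$. Then $\hat F(\alpha)=0$ unless every $d_m$ is even, and*
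$$\mathbf w_F[d_1]=\frac dn,\qquad \mathbf w_F[d_1d_2]\le\frac{2d^2}{n^2},\qquad \mathbf w_F[d_1(d_1-2)]\le\frac{6d^2}{n^2}.$$

*Proof.* Sign changes and permutations of the rows give everything except the last bound.

The complexified chaos is $\mathrm{Sym}^d(\mathbb C^n\otimes\mathbb C^N)$, on which $SU(2)$ acts through the first two row labels. Let $J_x,J_y,J_z$ be the spin operators, where $J_z$ multiplies by $(d_1-d_2)/2$ and $J_y$ generates the real rotations. On the subspace $d_1+d_2=s$ all spins are at most $s/2$, so $J_x^2+J_y^2+J_z^2\le s(s+2)/4$ there.

Invariance gives $J_yF=0$. It also gives $\|J_xF\|=\|J_zF\|$, because rotating the two rows by $\pi/4$ conjugates $J_z$ to $\pm J_x$. Therefore
$$2\,\mathbf w_F[(d_1-d_2)^2]\le\mathbf w_F[(d_1+d_2)(d_1+d_2+2)].$$
By exchangeability this says $\mathbf w_F[d_1(d_1-2)]\le3\mathbf w_F[d_1d_2]$. ∎

The next lemma shows that a slow transition makes $f$ stable under noise. Its last assertion, which gives a width $O(\sqrt n)$, serves only as a tool.

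**Lemma 2.** *For a monotone property, $1\le D\le n$ and $F=T_{e^{-1/D}}f$,*
$$\mathbf w_f[|\alpha|\ge D]+\|f-F\|_1\lesssim K/\sqrt D,\qquad \mathbf w_F[|\alpha|^2]\lesssim KD^{3/2}.\tag{3}$$
*Moreover,*
$$K\gtrsim v\sqrt{\min\{n,\log(1/v)\}}.\tag{4}$$

*Proof.* By (2), $\mathbf w_f[d_1>0]\le\mathbb E(f-f^-)^2=\Delta$. By Lemma 1 and Cauchy–Schwarz, the condition $d_1>0$ carries at least a fraction $d/(2n+6d)$ of the weight in degree $d$. This is trivial when $n=1$. Hence $\mathbf w_f[\min(1,|\alpha|/n)]\le8\Delta$.

Let $\tilde A$ be an independent copy of $A$, and put
$$R(\theta)=\mathbb P\big(f(A)=1,\ f(A\cos\theta+\tilde A\sin\theta)=0\big)=\mathbf w_f[1-\cos^{|\alpha|}\theta].$$
Then $R(\theta)\le8\Delta$ for $\theta\le n^{-1/2}$. A union bound along the rotation shows that $R$ is subadditive, so $R(\theta)\le16K\theta$ for $\theta\ge n^{-1/2}$.

Take $\cos\theta=e^{-1/D}$, so that $D^{-1/2}\le\theta\lesssim D^{-1/2}$ and $\|f-F\|_1=2R(\theta)$. This gives the first part of (3). Integrating that tail bound against $|\alpha|^2e^{-2|\alpha|/D}\le\min(|\alpha|,D)^2$ gives the second part.

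For (4), let $\zeta,\zeta'$ be independent standard normal variables. Choose $z\ge0$ with $\mathbb P(\zeta>z)=\min(p_n,1-p_n)$, and let $\theta=n^{-1/2}$. By (G1),
$$8\Delta\ge\mathbb P(z<\zeta<z+\theta/2,\ \zeta'\le-1)\gtrsim v\min\{1,(1+z)\theta\}.$$
Since $(1+z)^2\gtrsim\log(1/v)$, this proves (4). ∎

For $0<\rho<1$ and $F=T_\rho f$, define
$$H=\mathbb E_{g_1}\big[F\cdot(g_1g_1^T-I)\big],\qquad \mu^2=\mathbf w_F[|\alpha|^2].$$
The symmetric matrix $H$ depends on rows $2,\dots,n$. The part of $F$ with $d_1=2$ is $\frac12\langle H,g_1g_1^T-I\rangle$, so $\mathbb E\|H\|_{HS}^2=2\mathbf w_F[d_1=2]$. Monotonicity makes $H$ behave like a positive matrix of small trace.

**Lemma 3.** *Let $n\ge300$ and $2\le\Lambda\le n^{1/4}$. There is a random variable $\beta\ge0$ with $\mathbb E\beta\lesssim\Delta+\Lambda^2\mu/n$ such that, simultaneously for all symmetric $X$,*
$$|\langle H,X\rangle|\le\beta\max\{\|X\|_{op},\ \|X\|_{HS}/\Lambda\},\qquad H\succeq-(\beta/\Lambda)I.\tag{5}$$

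*Proof.* Let $B$ consist of the first $s=\lceil16\Lambda^2\rceil$ rows, and condition on the other rows. Splitting by degree in $B$ gives
$$F=F_0+\tfrac12\langle\bar H,B^TB-sI\rangle+F_+,\qquad \bar H=\mathbb E_BH,$$
where $F_+$ collects the degrees at least four. Lemma 1 yields
$$\mathbb EF_+^2\lesssim s^2\mu^2/n^2,\qquad \mathbb E\|H-\bar H\|_{HS}^2\lesssim s\mu^2/n^2 .$$
For the first bound, expand $b(b-2)$ with $b=d_1+\dots+d_s$. For the second, use $d_1(d_2+\dots+d_s)$.

Put $\gamma=F_0-\mathbb E_BT_\rho f^-\ge0$, so that $\mathbb E\gamma=\Delta$, and set
$$\beta=C\big(\gamma+\|F_+\|_{L^2(B)}+\Lambda\|H-\bar H\|_{HS}\big).$$
This has the required expectation.

Now draw the first row from another law, with second moment matrix $I+X$. Since $F\ge T_\rho f^-$ everywhere, and the right side ignores that row, the new mean of $F$ is at least $F_0-\gamma$. Multiplying $B$ by an independent Haar element of $O(s)$ does not change this mean. Let $\mathcal L$ be the density of the rotated matrix with respect to the standard law. If $\|\mathcal L\|_2\lesssim1$, then
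$$-\langle\bar H,X\rangle\lesssim\gamma+\|F_+\|_{L^2(B)}.\tag{6}$$
We make two choices.

First take the law $N(0,I+X)$ with $\|X\|_{op}\le\frac12$ and $\|X\|_{HS}\le\Lambda$. The rotated law is a mixture of $N(0,I+uu^T\otimes X)$ over uniform $u\in S^{s-1}$. With $u'$ an independent copy of $u$, Gaussian integration gives
$$\|\mathcal L\|_2^2=\mathbb E\det(I-\langle u,u'\rangle^2X^2)^{-1/2}\le\mathbb Ee^{\Lambda^2\langle u,u'\rangle^2}\le(1-2\Lambda^2/s)^{-1/2}.$$
Applying (6) to $\pm X$ and rescaling proves the first part of (5).

Second, replace the component of $g_1$ along a unit vector $z$ by $\pm\sqrt\Lambda$ with a random sign. Then $X=(\Lambda-1)zz^T$. The density $\mathcal L$ is the ratio of the densities of $\Lambda+\chi^2_{s-1}$ and $\chi^2_s$ at $y=\|Bz\|_2^2$. Hence
$$\mathcal L^2\le\frac sy\Big(1-\frac\Lambda y\Big)_+^{s-3}e^\Lambda\le\frac sy\exp\Big(\Lambda\Big(\frac y{s-3}-1\Big)\Big).$$
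The right side has mean $\frac s{s-2}e^{-\Lambda}\big(1-\frac{2\Lambda}{s-3}\big)^{-(s-2)/2}\lesssim1$. Now (6) proves the second part of (5). ∎

Sign symmetry enters only in the next lemma.

**Lemma 4.** *Suppose the property is sign-invariant and $\rho=1/4$. Put $\kappa=1/n+n\max_j\mathbb E\|H\mathbf e_j\|_2^2$, where the $\mathbf e_j$ are the coordinate vectors. Then*
$$\mathbb E\|H\|_{HS}^4\lesssim n^{-2},\qquad \mathbb E\|H\|_{op}\lesssim\kappa^{1/4}/\sqrt n.$$

*Proof.* Let $H_\ell$ be the component of $H$ in the $\ell$-th chaos. Lemma 1 gives $\mathbb E\|H_\ell\|_{HS}^2\le(\ell+2)16^{-\ell}/n$. The first claim follows from (G2).

Write $(H_\ell)_{ab}=I_\ell(h_{ab})/\sqrt{\ell!}$, where $I_\ell$ is the multiple Wiener integral and the kernel is symmetric. The tensor $h$ has two column labels $a,b$ and $\ell$ slots, each holding a row label and a column label. Each entry is a multiple of one coefficient $\hat F(\alpha)$ with $d_1=2$. The squares of the entries belonging to $\alpha$ sum to $2\hat F(\alpha)^2$.

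Let $M_q$ be $h$ arranged as a matrix, with $a$ and $q$ slots on one side, and $b$ and the remaining slots on the other.

Wick's formula [19] expresses $(\ell!)^2\,\mathbb E\operatorname{tr}H_\ell^4$ as a sum over pairings of the slots of four copies of $h$, with no pair inside one copy. Their number is the fourth moment of the monic Hermite polynomial of degree $\ell$, which is at most $9^\ell(\ell!)^2$ by (G2). If $q$ pairs join copies 1 and 2, then $q$ pairs also join copies 3 and 4. The term is then an inner product of two tensors, each of norm $\|M_q^TM_q\|_{HS}\le\|M_q\|_{op}\|h\|$. Thus
$$\mathbb E\operatorname{tr}H_\ell^4\le9^\ell\max_q\|M_q\|_{op}^2\ \mathbb E\|H_\ell\|_{HS}^2.\tag{7}$$

By the row and column sign symmetries, an entry of $h$ vanishes unless every label occurs an even number of times. Hence $M_q$ is block diagonal, with blocks indexed by the set of labels occurring an odd number of times on the first side. That side holds $2q+1$ labels, so the set is never empty. It follows that $\|M_q\|_{op}^2$ is at most the largest squared mass of entries containing one fixed label.

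For a row label this mass is $\lesssim(\ell+2)^2/n^2$, by Lemma 1. For a column label $j$, exchangeability of the rows bounds it by
$$\frac{\ell+2}n\,\mathbf w_F\Big[\sum_m\alpha_{mj}>0\Big]\le(\ell+2)\,\mathbf w_F[\alpha_{1j}>0]\le(\ell+2)\big(\mathbb E\|H\mathbf e_j\|_2^2+\mathbf w_F[d_1\ge4]\big).$$
Since $\mu\lesssim1$, we have $\mathbf w_F[d_1\ge4]\lesssim n^{-2}$. So (7) gives
$$\mathbb E\operatorname{tr}H_\ell^4\lesssim(9/16)^\ell(\ell+2)^3\kappa/n^2.$$
Take fourth roots and sum over $\ell$. ∎

*Proof of Theorem 2.* If $\iota$ exceeds a small absolute constant, (4) suffices. We may therefore assume that $\iota$ is small, and hence that $n$ is large.

Take $\rho=1/4$ and $\Lambda=n^{1/4}$, and put $K_1=1+K$. Then $\mathbb E\beta\lesssim K_1/\sqrt n$ and $1/\Lambda\le\iota$. By Hölder's inequality and Lemma 4,
$$n\,\mathbb EY^2\lesssim(\sqrt n\,\mathbb EY)^{2/3}\qquad\text{whenever }0\le Y\le\|H\|_{HS}.\tag{8}$$

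Put $\epsilon=\beta/\Lambda$. Since $H+\epsilon I\succeq0$,
$$\|H\mathbf e_j\|_2\le\epsilon+\sqrt{(H_{jj}+\epsilon)(\|H\|_{op}+\epsilon)}.$$
Also $\mathbb EH_{jj}=\rho^2\sqrt{2/n}\,\mathbb E[fy_j]\le\iota/\sqrt n$. Cauchy–Schwarz gives $\sqrt n\,\mathbb E\|H\mathbf e_j\|_2\lesssim K_1\iota^{1/2}$. Hence $\kappa\lesssim K_1\iota^{1/3}$ by (8), and $\sqrt n\,\mathbb E\|H\|_{op}\lesssim K_1\iota^{1/12}$ by Lemma 4.

Next apply (5) with $X=H$, take square roots, and use Cauchy–Schwarz. This gives $\sqrt n\,\mathbb E\|H\|_{HS}\lesssim K_1\iota^{1/24}$. By (8),
$$\operatorname{Var}(T_{1/4}f)\le n\,\mathbf w_F[d_1>0]\lesssim n\,\mathbb E\|H\|_{HS}^2+1/n\lesssim K_1\iota^{1/36}.$$

Choose $D\in[1,n]$ with $16^D=\iota^{-1/72}$. By (3),
$$v\le16^D\operatorname{Var}(T_{1/4}f)+\mathbf w_f[|\alpha|\ge D]\le C_1\iota^{1/72}+\frac{C_1K}{\sqrt{\log(1/\iota)}}.$$
This proves the theorem if $v\ge2C_1\iota^{1/72}$. Otherwise $\min\{n,\log(1/v)\}\gtrsim\log(1/\iota)$, and (4) proves it. ∎

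### 3.2 Transition width for an arbitrary sparsity model

We now bound $\iota$ for property (1). Until the proof of Theorem 1, assume that $N$ is large and
$$N/\log N\le n\le N,\qquad K\le\log N.\tag{9}$$
Write $X\lessapprox Y$ for $X\le C(\log N)^CY$.

Let $r_j=\|a_j\|_2$. Select each column independently with probability $q=N^{-0.55}$, and call the selected set $J$. Form $A'$ by redrawing the lengths of the selected columns while keeping their directions. Then $A'$ is again standard Gaussian.

We first show that this operation rarely changes $f$. We then show that an influential column would make it change $f$ more often.

**Lemma 5.** *Under (9), $\mathbb P(f(A)\ne f(A'))\lessapprox N^{-0.3}$.*

*Proof.* Take $D=N^{0.6}$, $F=T_{e^{-1/D}}f$ and $\Lambda=N^{0.025}$. Lemmas 2 and 3 give
$$\|f-F\|_1\lessapprox N^{-0.3},\qquad\mu\lessapprox N^{0.45},\qquad\mathbb E\beta\lessapprox N^{-1/2}.$$
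It remains to bound $\mathbb E|F(A)-F(A')|$. Put
$$V_j=r_j\partial_{r_j}F=\sum_m\partial_{mj}^2F+\mathcal N_jF,$$
where $\mathcal N_j$ multiplies $\hat F(\alpha)$ by $\sum_m\alpha_{mj}$. We have $\sum_j\|\mathcal N_jF\|_2^2\le\mu^2$.

Let $H^{[m]}$ be the analogue of $H$ for row $m$. By Lemma 1,
$$\sum_j\|\partial_{mj}^2F-H^{[m]}_{jj}\|_2^2\le\mathbf w_F[d_m^2\mathbf 1_{d_m\ge4}]\lesssim\mu^2/n^2.$$
Therefore $V=\sum_m\operatorname{diag}H^{[m]}+E$, with $\mathbb E\|E\|_2\lesssim\mu$.

Apply duality to (5) with diagonal $X$. It gives $\operatorname{diag}H=u+u'$ with $\|u\|_1+\Lambda\|u'\|_2\le\beta$. Averaging over $J$, we have $\mathbb E_J\|u_J\|_2\le q\|u\|_1$ and $\mathbb E_J\|u'_J\|_2\le\sqrt q\,\|u'\|_2$. Thus
$$\mathbb E\|V_J\|_2\lesssim n\,\mathbb E\beta\,(q+\sqrt q/\Lambda)+\sqrt q\,\mu\lessapprox N^{0.2}.$$

By (G3), $\mathbb E|F(A)-F(A')|\lesssim\mathbb E\|(V_j/r_j)_{j\in J}\|_2$. The event that all $r_j\ge\sqrt n/2$ contributes $\lessapprox N^{-0.3}$. Its complement has probability at most $Ne^{-cn}$ and is negligible, because $\|\nabla F\|_2\lesssim\sqrt D$ everywhere. ∎

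The special feature of $\ell_1$ recovery is convexity in the inverse column lengths. Let $U$ be the matrix of column directions, which is independent of the lengths. Let $w_j=1/r_j$, with mean $\bar w$ and standard deviation $\sigma$, and put $\xi_j=(w_j-\bar w)/\sigma$.

The kernel of $A$ consists of the vectors $(z_jw_j)_j$ with $z\in\ker U$. For $S\in\mathcal M$ and a unit vector $z\in\ker U$, define $e_j=-|z_j|$ on $S$ and $e_j=|z_j|$ off $S$. Condition (1) becomes
$$\langle e,\xi\rangle+h>0\quad\text{for all }(z,S),\qquad\text{where }h=\frac{\bar w}\sigma\sum_je_j.\tag{10}$$
Every kernel vector is a sign-compatible sum of kernel vectors of minimal support, so finitely many constraints suffice. Given $U$, success thus means that $\xi$ lies in an open convex polyhedron $\mathcal C_U$.

The density of $w_j$ is proportional to $w^{-n-1}e^{-1/(2w^2)}$. Also $\bar w=n^{-1/2}(1+O(1/n))$ and $\sigma=(\sqrt2\,n)^{-1}(1+O(1/n))$. Hence the density $\pi$ of $\xi_j$ is unimodal, has bounded fourth moment, and satisfies
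$$(\log\pi)'(t)=-t+O\Big(\frac{1+t^2}{\sqrt n}\Big),\qquad \pi(t)\asymp e^{-t^2/2}\qquad(|t|\le2\log N).\tag{11}$$

Call $(U,\xi)$ *good* if $\|\xi\|_\infty\le\log N$ and every unit $z\in\ker U$ has $\|z\|_1\ge\sqrt N/\log N$. By (G4) and concentration of the column lengths, this fails with probability at most $e^{-c\log^2N}$.

Put $\Pi(\xi)=\prod_j\pi(\xi_j)$. Let $\mathfrak s$ be surface measure on the facets of $\mathcal C_U$, weighted by $\Pi$ and averaged over $U$. Each facet of positive weight carries a pair $(e,h)$ from (10).

**Lemma 6.** *Under (9), $\int h_+\,d\mathfrak s\lessapprox N^{1/4}$.*

*Proof.* On a facet the outer normal is $-e$, and $\langle-e,\xi\rangle=h$. The divergence theorem for the field $\xi\,\Pi(\xi)$ gives
$$\int h\,d\mathfrak s=\mathbb E\Big[f\sum_jb_j\Big],\qquad b_j=1+\xi_j(\log\pi)'(\xi_j)=1+(1-\bar wr_j)(r_j^2-n-1).$$

Put $\psi_{mj}=g_{mj}^2-1$. Expanding $r_j$ about $\sqrt n$ gives
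$$b_j=1-y_j^2+O_{L^2}(n^{-1/2})=-\frac1{2n}\sum_{m\ne m'}\psi_{mj}\psi_{m'j}+O_{L^2}(n^{-1/2}).$$
The errors are centered and independent over $j$, so they contribute $O(\sqrt{N/n})$.

The main term lies in the fourth chaos. Take $\rho=1/4$ and $X=\operatorname{diag}\big(\sum_{m\ge2}\psi_{mj}\big)_j$. By exchangeability, the main term contributes $-\frac12\rho^{-4}\,\mathbb E\langle H,X\rangle$. We have $\|X\|_{op}\le\sqrt n\log N$ outside an event of probability $e^{-c\log^2N}$, which is negligible by Cauchy–Schwarz. Lemma 3 with $\Lambda=n^{1/4}$ now gives
$$\Big|\int h\,d\mathfrak s\Big|\lessapprox1+N^{3/4}\,\mathbb E\beta\lessapprox N^{1/4}.$$

It remains to bound $\int h_-\,d\mathfrak s$. Almost every coordinate line meets the boundary of $\mathcal C_U$ at most twice, and $\sum_j|e_j|\ge1$. Projecting along each coordinate therefore gives
$$\mathfrak s(\text{not good})\le2N\Big(\|\pi\|_\infty\,\mathbb P(\text{not good})+\sup_{|t|>\log N}\pi(t)\Big).$$
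Since $|h|\lesssim N$, these boundary points are negligible.

At a good boundary point, (11) gives
$$\frac d{dt}\log\Pi(\xi-te)=-h+O(\log^3N)\qquad(0\le t\le1).$$
If $h<0$, it follows that $\int_0^1\Pi(\xi-te)\,dt\gtrapprox|h|\,\Pi(\xi)$. Outer normal segments from distinct boundary points of a convex set are disjoint, and $\Pi$ has total mass one. Hence $\int h_-\,d\mathfrak s\lessapprox1$. ∎

**Lemma 7.** *Under (9), for large $N$, $\iota\le N^{-0.001}$.*

*Proof.* Put $a=N^{-0.001}$ and suppose that $\mathbb E[fy_i]>a$ for some $i$. Condition on $U$ and on all $\xi_j$ with $j\ne i$. The successful values of $\xi_i$ form an interval.

By Cauchy–Schwarz, the conditional standard deviation of $f$ has mean greater than $a$. So with probability at least $a$, the interval has $\pi$-measure between $a^2/4$ and $1-a^2/4$. In that case it has length $\gtrsim a^2$, and it has an endpoint $\tau$ with mass at least $a^2/8$ on each side. By (11), $|\tau|\lesssim\sqrt{\log N}$, and $\pi\gtrsim a^2$ within distance $\eta=N^{-0.28}$ of $\tau$.

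Almost surely this endpoint lies in a single facet, with data $(e,h)$. By Lemma 6, the probability that all this happens with $h>N^{0.26}$ is
$$\lesssim a^{-2}\,\mathfrak s(h>N^{0.26})\lessapprox N^{-0.008}=o(a).$$
Now require $\xi_i$ to lie in the interval, within $\eta$ of $\tau$. We obtain an event $\mathcal E$ of probability $\gtrsim a^3\eta=N^{-0.283}$ on which $f(A)=1$, the pair $(U,\xi)$ is good, and some constraint satisfies
$$0<\langle e,\xi\rangle+h\le\eta,\qquad h\le N^{0.26}.$$

Fix $A\in\mathcal E$, and let $\xi'$ correspond to $A'$. The variable $Z=\langle e,\xi'-\xi\rangle$ is a sum of independent terms, and $f(A')=0$ if $Z\le-\eta$. We have
$$\mathbb EZ=-q\langle e,\xi\rangle\le qh\le N^{-0.29}.$$
The centered variable $Y=Z-\mathbb EZ$ satisfies $\mathbb EY^2\lessapprox q$.

Let $Q=\{j:|e_j|\le2/\|e\|_1\}$. Since $\|e\|_2=1$, this set carries at least half of $\|e\|_1$. Goodness gives $\|e_Q\|_2^2\gtrapprox1$ and $\max_Qe_j^2\lessapprox1/N$.

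The centered terms of $Y$ indexed by $Q$ have total variance at least $q\|e_Q\|_2^2\gtrapprox q$. Their fourth moments sum to $\lessapprox q/N$, which is negligible beside the squared variance. Their sum $Y_Q$ therefore satisfies $\mathbb EY_Q^4\le4(\mathbb EY_Q^2)^2$. By the inequalities of Jensen and Hölder,
$$\mathbb E|Y|\ge\mathbb E|Y_Q|\gtrapprox\sqrt q=N^{-0.275}.$$

As $\mathbb EY_-=\mathbb E|Y|/2$, Cauchy–Schwarz gives
$$\mathbb P\big(Y\le-\tfrac14\mathbb E|Y|\big)\ge\frac{(\mathbb E|Y|)^2}{16\,\mathbb EY^2}\gtrapprox1.$$
For large $N$, this event forces $Z\le-\eta$. Hence $\mathbb P(f(A)\ne f(A'))\gtrapprox N^{-0.283}$, contradicting Lemma 5. ∎

*Proof of Theorem 1.* If $N$ is bounded or $n<N/\log N$, the first inequality follows from (4). If $K>\log N$, it is immediate. In the remaining case it follows from Lemma 7 and Theorem 2.

Write this inequality as $p_n-p_{n-1}\ge p_n(1-p_n)/\omega$, with $\omega=C\sqrt{N/\log N}\ge1$. It gives
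$$p_{n-1}\le\Big(1-\frac1{2\omega}\Big)p_n\quad(n<n_*),\qquad 1-p_n\le\Big(1+\frac1{2\omega}\Big)^{-1}(1-p_{n-1})\quad(n>n_*).$$
Iterating yields $\mathbb P(|\nu-n_*|>t)\le e^{-t/(3\omega)}$. The variance bound follows by summation. ∎

### 3.3 Transition width for block structured sparse signals

The clustered model of [8] allows $k$ nonzero entries in at most $b$ intervals of unknown position and length. Theorem 1 applies to all $k$ and $b$ with the same constant.

Suppose $k=\lfloor\varepsilon N\rfloor$ with $0<\varepsilon<1$ fixed. In the variable $\delta=n/N$, the strong transition has width $O(1/\sqrt{N\log N})$. The transition for any one of these signals with $k$ nonzero entries has width of order $1/\sqrt N$ [5].

Permutation symmetry gives a bound that remains useful for very sparse signals.

**Corollary 3.** *Suppose a sign-invariant monotone property is also invariant under a group of coordinate permutations whose orbits all have size at least $M$. Then, for $1\le n\le N$,*
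$$p_n-p_{n-1}\ge c\,p_n(1-p_n)\sqrt{\frac{\log\min(M,n)}n}.$$

*Proof.* The $y_j$ are orthonormal, and $\mathbb E[fy_j]$ is constant on orbits. Bessel's inequality gives $\iota\le\min(M,n)^{-1/4}$. Apply Theorem 2. ∎

We may take $M=N$ for clusters on a cycle, for any fixed number of blocks from an equal partition, and for simple sparsity. Iterating as above, with (4) at $n=1$, shows that these models have width $O(\sqrt{n_*/\log n_*})$ whenever $n_*\to\infty$, however large $N$ is.

### 3.4 Transition width for tree structured sparse signals

In the wavelet model of [7], the supports are the rooted subtrees with $k$ nodes. Every automorphism of the tree fixes the root, so these symmetries give nothing in Corollary 3. This is the reason for Section 3.2.

Theorem 1 gives $\operatorname{Var}\nu\le CN/\log N$ for every $k$ and every shape of the underlying tree. If the wavelet decomposition stops at a coarse level, so that the coordinates form $M$ isomorphic trees, Corollary 3 applies as well.

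## 4 Discussion

The narrowing comes from requiring recovery for all signs. A single signed face defines a monotone property that is not sign-invariant, and its transition can have width of order $\sqrt N$. The number of supports plays no role in our bound, and we have not used the threshold formulas of [1].

The logarithmic gain in Theorem 2 and Corollary 3 cannot be improved in general. Let $M=\lfloor N^{0.1}\rfloor$, let $P$ be the projection onto the row space of $A$, and require $P_{jj}>1/2$ for all $j\le M$. This property is monotone, sign-invariant and invariant under $S_M\times S_{N-M}$.

The leading $M\times M$ block of $P$ has the law of $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$. Here $W_1,W_2$ are independent Wishart matrices with $n$ and $N-n$ degrees of freedom. Suppose $|n-N/2|\le\sqrt N\log N$. With probability tending to one, both $(W_1+W_2)/N-I$ and $(W_1-W_2)/N$ have operator norm $\lessapprox\sqrt{M/N}$, and so
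$$P_{jj}-\tfrac12=\frac{(W_1-W_2)_{jj}}{2N}+O(N^{-0.8})\qquad(j\le M).$$
The diagonal entries of $W_1-W_2$ are independent. Cramér's moderate deviation theorem gives
$$p_n=\Phi\Big(\frac{2n-N}{\sqrt{2N}}\Big)^M+o(1),$$
where $\Phi$ is the normal distribution function. This transition has width of exact order $\sqrt{N/\log N}$.

The example is not an $\ell_1$ recovery problem. The true width for blocks or trees may be much smaller than our bound.

## 5 Conclusion

For Gaussian measurements, the strong $\ell_1$ transition of every structured sparsity model has width $O(\sqrt{N/\log N})$. At proportional sparsity it is therefore strictly narrower than the weak transition. The proof does not locate the transition. The exact order of the width for block and tree models remains open, as does the extension to non-Gaussian matrices.
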